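# Augmented RBMLE-UCB Attains the Optimal High-Probability Regret for Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown linear stochastic system under quadratic cost. Mete, Singh and Kumar showed that their Augmented RBMLE-UCB algorithm (ARBMLE) has regret $\tilde{\mathcal O}(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$. We remove the hidden logarithms from the leading term and determine the best possible constant. For Gaussian noise, a self-tuned ARBMLE has regret at most $(1+o(1))\sqrt{8\kappa T\log(1/\delta)}$ as $\delta\to0$ with $\log(1/\delta)=T^{o(1)}$. Here $\kappa$ is given explicitly by the Riccati equation. We prove that no policy attains a smaller constant throughout a neighborhood of the true system. We also prove that the UCB algorithm OFULQ, run with the same confidence sets, has regret $\Omega(\sqrt{T\log T})$. The results hold at every interior parameter with $QA^\star\ne0$, and need neither injected noise nor a known stabilizing controller.

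## 1 Introduction

Let the state $x_t\in\mathbb R^n$ respond to the input $u_t\in\mathbb R^m$ and the noise $w_t$ according to
$$x_{t+1}=A^\star x_t+B^\star u_t+w_{t+1},\qquad x_0=0 .$$
The parameter $\theta^\star=[A^\star\ B^\star]$ is unknown. Write $J(\theta)$ for the optimal average cost of the model $\theta$. An adaptive controller is judged by its regret
$$R(T)=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-TJ(\theta^\star).$$

Two classical designs act optimally for an optimistically chosen model. The Reward-Biased Maximum Likelihood Estimate (RBMLE) [2] adds a multiple of $J$ to the fitting error. The Upper Confidence Bound (UCB) approach [4] minimizes $J$ over a confidence set, and is called OFULQ in this setting [5].

Mete, Singh and Kumar [1] combined the two into ARBMLE and proved that it has the same regret guarantee as OFULQ. In their simulations ARBMLE did much better than OFULQ, and they left a proof of this advantage open. We show that ARBMLE, suitably tuned, is optimal at high confidence down to the leading constant, and that OFULQ is not.

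### 1.1 The Contributions

1. We bound the regret of ARBMLE by $\mathcal O(\sqrt{T\log(e/\delta)})$ plus an additive polylogarithmic term (Theorem 4.1). The noise assumption is that of [1]. The contraction assumption of [1] is not needed.

2. We find the leading constant (Theorem 4.2 and Corollary 4.3). Let $P$ be the Riccati solution and $\Sigma$ the stationary state covariance under optimal control. For standard Gaussian noise the leading term is $\sqrt{8\kappa T\log(1/\delta)}$, where
$$\kappa=m\,\|P(\Sigma-I)P\|+\operatorname{tr}\big(P(\Sigma-I)P\big)+\tfrac12\operatorname{tr}P^2. \tag{1}$$
The algorithm does not need to know $\kappa$.

3. We prove a matching lower bound for all policies (Theorem 5.1). This determines the minimax $(1-\delta)$-quantile of the regret to first order (Corollary 5.2).

4. We separate ARBMLE from OFULQ (Theorem 5.3). For fixed $\delta$ and the same confidence sets, their regrets are $\mathcal O(\sqrt T)$ and $\Omega(\sqrt{T\log T})$ respectively.

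### 1.2 Previous Works

Long-term average optimality of cost-biased LQ control was established in [3]. Regret bounds for optimistic methods appear in [1, 5–9], and all carry logarithmic factors in $T$.

Sharper bounds are known for certainty equivalence with injected noise and a known stabilizing controller. Wang and Janson [11] obtain $\mathcal O_p(\sqrt T)$, and in [12] they compute the exact asymptotics of one such algorithm. Simchowitz and Foster [10] obtain a leading term of order $\sqrt{m^2n\|P\|^{11}T\log(1/\delta)}$ for bounded $\|B^\star\|$, and a lower bound of order $\sqrt{m^2nT}$ in expectation.

Under the normalization $Q\succeq I$ of [10] one has $\|\Sigma\|\le\|P\|^2$, so $\kappa\le2(n+m)\|P\|^4$. Our results therefore replace the factor $m^2n$ that multiplies $T\log(1/\delta)$ by $n+m$. The expectation lower bound of [10] is absorbed in our additive $\mathcal O(\sqrt T)$ term, which does not depend on $\delta$. The lower-order terms of [10] are explicit, whereas ours are not.

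Local minimax rates for expected regret are studied in [13, 14]. Gradina [15] finds the sharp expected-regret constant for a scalar model without state dynamics. Minimax quantiles are studied in general in [16, 17], and excess exploration by UCB in linear bandits is proved in [18]. To our knowledge, the optimal high-probability constant for LQ control with both matrices unknown has not been determined before.

Our proofs use several earlier ideas:

- Perturbations that leave the closed loop unchanged, and their effect on the optimal gain, come from [19, 10].
- Proving stability by bounding the number of badly predicted steps comes from [3, 5]. A minimum episode length is used in [8].
- A self-bounding argument is used to remove logarithms in [11].
- Elliptical potentials with higher matrix powers appear in [22].
- The potential in Lemma A.9 is in the spirit of the cost-to-come function of minimax adaptive control [23].
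- The lower bound is a change of measure, as in [4].

### 1.3 The RBMLE Approach

Under a fixed gain $K$, the data reveal only $A^\star+B^\star K$. Models that agree on this matrix fit equally well, although their optimal gains differ. RBMLE breaks the tie by minimizing $V_t(\theta)+\alpha J(\theta)$, where $V_t$ is the squared fitting error. The controller tries a model with a lower optimal cost until the loss of fit outweighs the bias.

### 1.4 The UCB Approach

OFULQ minimizes $J(\theta)$ subject to $V_t(\theta)\le\min V_t+\beta$. The radius $\beta$ must keep $\theta^\star$ feasible, and it also sets the amount of exploration. Theorem 5.3 shows that this exploration costs at least a constant times $\sqrt{\beta T}$.

## 2 The Augmented RBMLE-UCB Method

ARBMLE minimizes the RBMLE objective under the UCB constraint. This section explains informally why the combination is optimal. The proofs are in the Appendix.

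Regress the past inputs on the past states. In suitable coordinates, the excess cost splits as $\operatorname{tr}S+T|\bar k|^2$. Here $S$ is the residual sum of squares, which measures exploration, and $\bar k$ is the error of the average gain.

Consider the models that agree under the average gain. Along them, the fitting error has curvature $S$. The bias has negative curvature of size up to $\alpha g$, where $g=\|P(\Sigma-I)P\|$. The algorithm therefore explores until $S\approx\alpha gI_m$, at a cost of $mg\alpha$. The remaining estimation error costs about $2T\log(1/\delta)/\alpha$. Fluctuations of the realized cost supply the other two terms of (1), and the total is
$$\kappa\alpha+2T\log(1/\delta)/\alpha .$$

The two ingredients have different roles. The bias decides when exploration stops. The constraint keeps the estimates near $\theta^\star$ while exploration is under way, so that only the local curvature $g$ enters the constant.

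## 3 Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The operator norm is $\|\cdot\|$, and $\|M\|_Z^2=\operatorname{tr}(MZM^\top)$. With $z_t=(x_t^\top,u_t^\top)^\top$, the system reads $x_{t+1}=\theta^\star z_t+w_{t+1}$. The matrices $Q\succeq0$ and $R\succ0$ are known, and $\mathcal F_t$ is the history up to time $t$. Put
$$\ell=\log(e/\delta),\qquad \ell_T=\log(eT/\delta).$$

**Assumption 1.** The parameter $\theta^\star$ lies in a known compact set $\mathcal S$. For each $[A\ B]\in\mathcal S$, the pair $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

**Assumption 2.** Given $\mathcal F_t$, the noise $w_{t+1}$ has mean zero, covariance $I$, and $\sigma_w$-sub-Gaussian coordinates.

Fix a nonempty compact set
$$\mathcal S'\subset\{[A\ B]\in\operatorname{int}\mathcal S:\ QA\ne0\}.$$
Our bounds are uniform over $\theta^\star\in\mathcal S'$, and the algorithm does not know $\mathcal S'$. In the excluded case $QA=0$, the optimal input is identically zero.

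### 3.1 Controller Design for a Known LQG System

Let $P(\theta)$ be the positive semidefinite solution of the Riccati equation, and set
$$H(\theta)=R+B^\top P(\theta)B,\quad K(\theta)=-H(\theta)^{-1}B^\top P(\theta)A,\quad L(\theta)=A+BK(\theta).$$
Then $L(\theta)$ is stable and $J(\theta)=\operatorname{tr}P(\theta)$. By the implicit function theorem, these maps are smooth on the open set of stabilizable and detectable pairs.

Suppose a gain $K'$ stabilizes $\theta$, with closed loop $L'$ and value matrix $P'$. Its average cost is $\operatorname{tr}P'$, and completing the square gives
$$P'-P(\theta)=\sum_{i\ge0}(L'^\top)^i(K'-K(\theta))^\top H(\theta)(K'-K(\theta))L'^i. \tag{2}$$

Symbols without an argument refer to $\theta^\star$. Define
$$\Sigma=L\Sigma L^\top+I,\qquad N=PL\Sigma^{1/2},\qquad G=N^\top N,\qquad g=\|G\|.$$
The matrices $G$ and $NN^\top=P(\Sigma-I)P$ have the same eigenvalues. Also $g>0$ on $\mathcal S'$. Indeed, $RK=-B^{\star\top}PL$ and $P=Q+A^{\star\top}PL$, so $PL=0$ would force $K=0$, $P=Q$ and $QA^\star=0$.

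Let $q_t=w_t^\top Pw_t-\operatorname{tr}P$. The next assumption is used only for the sharp constant.

**Assumption 3.** $\mathbb E[q_{t+1}w_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[q_{t+1}^2\mid\mathcal F_t]\le\varsigma^2$.

Under this assumption we set
$$\kappa=mg+\operatorname{tr}G+\varsigma^2/4 .$$
Standard Gaussian noise has $\varsigma^2=2\operatorname{tr}P^2$, which gives (1).

Finally, fix an integer $h\ge1$ and a number $\rho<1$ such that $\|L(\theta)^i\|\le\rho^i$ for all $i\ge h$ and $\theta\in\mathcal S$. They exist by compactness. Under the assumption $\sup_{\mathcal S}\|L(\theta)\|<1$ of [1], one can take $h=1$.

### 3.2 Construction of Confidence Interval

For a fixed $\lambda>0$, let
$$V_t(\theta)=\lambda|\theta|^2+\sum_{s<t}|x_{s+1}-\theta z_s|^2,\qquad Z_t=\lambda I+\sum_{s<t}z_sz_s^\top .$$
Let $\hat\theta_t$ be the unconstrained minimizer of $V_t$. The confidence set is
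$$\mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|_{Z_t}^2\le\beta\}.$$

## 4 The Augmented RBMLE-UCB Algorithm

Fix a positive Lipschitz function $\omega$ on $\mathcal S$ and any $\theta_{-1}\in\mathcal S$.

> **Algorithm 1 (ARBMLE).** Set $t_0=0$. For $j=0,1,\dots$:
>
> 1. Put $\alpha_j=\bar\alpha\,\omega(\theta_{j-1})$ and choose, measurably,
> $$\theta_j\in\arg\min_{\theta\in\mathcal S\cap\mathcal C_{t_j}}\big\{V_{t_j}(\theta)+\alpha_jJ(\theta)\big\}.$$
> If the feasible set is empty, keep $\theta_j=\theta_{j-1}$.
> 2. Apply $u_t=K(\theta_j)x_t$ for $t_j\le t<t_{j+1}$. Here $t_{j+1}$ is the first $t\ge t_j+h$ with $\det Z_t>(1+\eta)\det Z_{t_j}$.

For $\omega\equiv1$ and $\eta=h=1$, this is the algorithm of [1], except that our confidence set has a deterministic radius and an unconstrained center.

Write $\alpha=\bar\alpha\,\omega(\theta^\star)$. For a fixed $c_0\in(0,1]$, we consider tunings with
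$$c_0\sqrt T\le\bar\alpha\le\sqrt{T\ell}/c_0,\qquad \ell^{-1/2}\le\eta\le1,\qquad\beta\ge\Lambda\ell_T. \tag{3}$$
Constants may depend on $\mathcal S,\mathcal S',Q,R,\sigma_w,\lambda,h,\omega$ and $c_0$. They never depend on $T,\delta,\bar\alpha,\beta$ or $\eta$. The exponent $p$ below is an absolute constant.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. There are constants $\Lambda,C$ such that, for all $\theta^\star\in\mathcal S'$, $T\ge1$, $\delta\in(0,1)$ and all tunings (3), with probability at least $1-\delta$,*
$$R(T)\le C\Big(\alpha+\frac{T\ell}{\alpha}\Big)+C\beta^p .$$
*For every other $\theta^\star\in\mathcal S$, the bound $R(T)\le C\beta^p\sqrt T$ holds with the same probability.*

*Proof.* Appendix A.1. ∎

In particular, $\bar\alpha=\sqrt{T\ell}$ and $\beta=\Lambda\ell_T$ give $R(T)=\mathcal O(\sqrt{T\ell}+\ell_T^p)$ on $\mathcal S'$.

**Theorem 4.2.** *Let Assumptions 1–3 hold, and let $\varepsilon>0$. There are constants $\eta_0,\Lambda,C>0$ such that, for all $\theta^\star\in\mathcal S'$, $T\ge1$, $\delta\in(0,1)$ and all tunings (3) with $\eta\le\eta_0$, with probability at least $1-\delta$,*
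$$R(T)\le(1+\varepsilon)\Big(\kappa\alpha+\frac{2T\ell}{\alpha}\Big)+C\beta^p .$$

*Proof.* Appendix A.2. ∎

**Corollary 4.3.** *Let the noise be i.i.d. $\mathcal N(0,I)$, and let $\kappa(\theta)$ be given by (1). Run Algorithm 1 with*
$$\alpha_j=\sqrt{2T\ell/\kappa(\theta_{j-1})},\qquad\eta=\ell^{-1/2},\qquad\beta=\ell_T^2 .$$
*For each $\varepsilon>0$ there is a constant $C$ such that, for all $\theta^\star\in\mathcal S'$, $T$ and $\delta$, with probability at least $1-\delta$,*
$$R(T)\le(1+\varepsilon)\sqrt{8\kappa(\theta^\star)T\ell}+C\sqrt T+C\ell_T^{2p}.$$

*Proof.* The function $\kappa$ is Lipschitz on $\mathcal S$ and is at least $\frac12\operatorname{tr}Q^2>0$. Hence $\omega=\sqrt{2/\kappa}$ is admissible. Let $\Lambda$ be large enough for both theorems.

If $\ell_T<\Lambda$, then $T$ and $1/\delta$ are bounded, and so is the $(1-\delta)$-quantile of $R(T)$. Otherwise, apply Theorem 4.2 when $\ell\ge\eta_0^{-2}$ and Theorem 4.1 when $\ell<\eta_0^{-2}$. ∎

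## 5 Comparative Performance

We first compare ARBMLE with all other policies. They may be randomized and may depend on $T$, $\delta$ and the center $\theta^\star$. When the true parameter is $\theta$, we write $\mathbb P_\theta$ for the law of the trajectory and $R_\theta$ for the regret.

**Theorem 5.1.** *Let the noise be i.i.d. $\mathcal N(0,I)$, and fix $\theta^\star\in\mathcal S'$ and $\varepsilon\in(0,1)$. Let $\delta=\delta_T\to0$ with $\ell=o(T)$. There is a constant $C$ with the following property. For all large $T$ and every policy, some $\theta$ with $|\theta-\theta^\star|\le C(\ell/T)^{1/4}$ satisfies*
$$\mathbb P_\theta\Big(R_\theta(T)>(1-\varepsilon)\sqrt{8\kappa(\theta^\star)T\ell}\Big)>\delta .$$

*Proof.* Appendix B.1. ∎

**Corollary 5.2.** *Let the noise be i.i.d. $\mathcal N(0,I)$, and let $\mathcal U\subset\mathcal S'$ be a closed ball of positive radius. Let $r^\star(T,\delta)$ be the infimum of the numbers $r$ for which some policy has $\sup_{\theta\in\mathcal U}\mathbb P_\theta(R_\theta(T)>r)\le\delta$. If $T\to\infty$, $\delta\to0$ and $\log(1/\delta)=T^{o(1)}$, then*
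$$r^\star(T,\delta)=(1+o(1))\sqrt{8\max_{\theta\in\mathcal U}\kappa(\theta)\;T\log(1/\delta)} .$$
*The algorithm of Corollary 4.3 attains this value.*

*Proof.* Corollary 4.3 gives the upper bound. For the lower bound, apply Theorem 5.1 at interior points of $\mathcal U$ where $\kappa$ is nearly maximal. ∎

This range includes $\delta=T^{-a}$ for every $a>0$, as well as sequences that tend to zero arbitrarily slowly.

Next, let OFULQ denote Algorithm 1 with the objective replaced by $J(\theta)$.

**Theorem 5.3.** *Let Assumptions 1 and 2 hold. There are constants $\Lambda,c,C>0$ with the following property. If $\theta^\star\in\mathcal S'$, if $\eta$ and $\beta$ satisfy (3), and if $T\ge C\beta^p$, then with probability at least $1-\delta$ the regret of OFULQ satisfies*
$$R(T)\ge c\sqrt{\beta T}\ge c\sqrt{T\log T}.$$

*Proof.* Appendix B.2. ∎

## 6 Concluding Remarks

In [1], the confidence constraint was added to RBMLE to make the analysis possible. We have shown that the resulting algorithm attains the optimal high-probability regret, including the constant. At fixed confidence it improves on OFULQ by a factor of order at least $\sqrt{\log T}$.

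Several questions remain. Our constant is sharp as $\delta\to0$, and we do not identify the optimal constant for fixed $\delta$. The constants in the lower-order terms are not explicit and may be very large in high dimension. As in [1], the algorithm knows the horizon and solves a nonconvex problem exactly. Finally, Theorem 5.3 concerns long horizons, so it does not account for the large transient differences in the simulations of [1].

# Appendix

## A Regret Analysis

The constants $c,C$ may change from line to line, and may depend on $\varepsilon$ once it is fixed. They do not depend on $\Lambda$, which is taken sufficiently large. We write $\tilde O(f)$ for a quantity of norm at most $C\beta^{p'}f$, and $o(1)$ for $\tilde O(T^{-c'})$. Here $p'$ and $c'$ are positive absolute constants.

The last episode is cut at time $T$. We put $b_j=t_{j+1}-t_j$.

**Coordinates.** Let
$$\xi_t=\Sigma^{-1/2}x_t,\qquad v_t=H^{1/2}(u_t-Kx_t),\qquad\phi_t=\binom{\xi_t}{v_t}=Fz_t,$$
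which defines an invertible matrix $F$. We identify $\theta$ with $\vartheta=[\Gamma\ \Delta]=(\theta-\theta^\star)F^{-1}$. Thus
$$\Gamma=(A+BK-L)\Sigma^{1/2},\qquad\Delta=(B-B^\star)H^{-1/2}.$$
Put $k(\theta)=H^{1/2}(K(\theta)-K)\Sigma^{1/2}$ and $k_j=k(\theta_j)$. Then $v_t=k_j\xi_t$ in episode $j$.

Define $X=X(t)$, $\bar k=\bar k(t)$ and the Schur complement $S=S(t)$ by
$$\tilde Z_t:=FZ_tF^\top=\begin{pmatrix}X&X\bar k^\top\\ \bar kX&S+\bar kX\bar k^\top\end{pmatrix}.$$
Then
$$\|\theta-\theta^\star\|_{Z_t}^2=\|\Gamma+\Delta\bar k\|_X^2+\|\Delta\|_S^2. \tag{4}$$
Both $X$ and $S$ are nondecreasing in $t$, and $\det\tilde Z_t=\det X\det S$. Also define
$$E(t)=\|\hat\theta_t-\theta^\star\|_{Z_t}^2=V_t(\theta^\star)-\min V_t .$$
We write $X_j,S_j,\bar k_j,E_j$ for the values at time $t_j$, and set
$$s_j=\lambda_{\min}(S_j),\qquad d_j=k_j-\bar k_j .$$

**Lemma A.1.** *Let $\bar R(t)=\sum_{s<t}|v_s|^2$. For every policy,*
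$$R(t)=\bar R(t)+2\sum_{s<t}w_{s+1}^\top P\theta^\star z_s+\sum_{s=1}^tq_s-x_t^\top Px_t, \tag{5}$$
$$\bar R(t)=\operatorname{tr}S(t)+\|\bar k(t)\|_{X(t)}^2+O(1). \tag{6}$$

*Proof.* The Riccati equation gives
$$x_s^\top Qx_s+u_s^\top Ru_s+(\theta^\star z_s)^\top P\theta^\star z_s=x_s^\top Px_s+|v_s|^2 .$$
Expanding $x_{s+1}^\top Px_{s+1}$ and summing gives (5). For (6), take the trace of the lower right block of $\tilde Z_t$. ∎

**Lemma A.2.** *Let $\mathcal K\Delta=-\Delta^\top N$. For $\theta$ near $\theta^\star$,*
$$k(\theta)=\mathcal K\Delta+O(|\Gamma|+|\Delta|^2),$$
$$J(\theta)-J=2\langle N,\Gamma\rangle-|\mathcal K\Delta|^2+O(|\Gamma||\vartheta|+|\Delta|^3).$$

*Proof.* First let $\Gamma=0$. In the model $\theta$, the gain $K$ has closed loop $L$ and value matrix $P$. By (2),
$$P-P(\theta)=O(|\Delta|^2),\qquad J-J(\theta)=|k(\theta)|^2+O(|\Delta|^3).$$
Since $RK+B^{\star\top}PL=0$, we also have
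$$H(\theta)(K-K(\theta))=RK+B^\top P(\theta)L=(B-B^\star)^\top PL+O(|\Delta|^2).$$
This proves both claims when $\Gamma=0$.

For general $\theta$, (2) shows that $J(\theta)$ differs from the cost of the fixed gain $K$ by $O(|\vartheta|^2)$. Differentiating the Lyapunov equation shows that this cost has derivative $2\langle N,\Gamma\rangle$ at $\theta^\star$. Hence moving from $[0\ \Delta]$ to $[\Gamma\ \Delta]$ changes $J$ by $2\langle N,\Gamma\rangle+O(|\Gamma||\vartheta|)$. It changes $k$ by $O(|\Gamma|)$. ∎

Let $Z_\circ=\operatorname{diag}(TI_n,\sqrt TI_m)$. Let $\Xi(t)$ be the least $\Xi\ge2$ such that $\Xi^{-1}Z_\circ\preceq\tilde Z_t\preceq\Xi Z_\circ$.

Lemmas A.3–A.6 hold for both ARBMLE and OFULQ. Lemmas A.3 and A.4 hold for every $\theta^\star\in\mathcal S$.

**Lemma A.3.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following hold for all $t\le T$ and all intervals $\mathcal I\subset[0,T)$:*

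- *(a) $E(t)\le C(\ell+\log\Xi(t))$, and $E(t)\le C(\ell_T+\log\beta)\le\beta/4$;*
- *(b) $|x_t|^2\le C\beta$;*
- *(c) $\big|\sum_{s\in\mathcal I}w_{s+1}z_s^\top\big|+\big|\sum_{s\in\mathcal I}(w_{s+1}w_{s+1}^\top-I)\big|\le C\beta\sqrt{|\mathcal I|}$;*
- *(d) $\big|\sum_{s=1}^tq_s\big|\le C(\sqrt{T\ell}+\ell)$.*

*Proof.* We use [20, Theorem 1], which states the following. Fix $Y_0\succ0$ and a noise coordinate $l$, and put $Y_t=Y_0+\sum_{s<t}\phi_s\phi_s^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big|Y_t^{-1/2}\sum_{s<t}w_{s+1,l}\phi_s\Big|^2\le\sigma_w^2\Big(\log\frac{\det Y_t}{\det Y_0}+2\log\frac1{\delta'}\Big).$$
Apply this for every $l$ and $i\ge1$, with $Y_0=2^{-i}Z_\circ$ and $\delta'=2^{-i}\delta/(8n)$. For $i=\lceil\log_2\Xi(t)\rceil$ we have $Y_t\preceq2\tilde Z_t$. The normal equation
$$(\hat\theta_t-\theta^\star)Z_t=\sum_{s<t}w_{s+1}z_s^\top-\lambda\theta^\star \tag{7}$$
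then gives the first bound in (a). Outside a further event of probability $\delta/8$, we also have $|w_s|^2\le C\ell_T\le\beta$ for all $s\le T$.

We prove (b) and the rest of (a) by induction on $t$. Suppose $\theta^\star\in\mathcal C_s$ for all $s<t$. For $s<t$ in episode $j$, put $\tilde\theta_s=\theta^\star-\theta_j$, so that $\|\tilde\theta_s\|_{Z_{t_j}}^2\le4\beta$. Either $s<t_j+h$, or $\det Z_s\le2\det Z_{t_j}$ and hence $Z_s\preceq2Z_{t_j}$. In both cases
$$\sum_{r\le s-h}|\tilde\theta_sz_r|^2\le8\beta. \tag{8}$$

Let $\mathsf X=\max_{s\le t}|x_s|$ and $n'=n+m$. Call a time $s<t$ *exceptional* if $|\tilde\theta_sz_s|>\zeta\mathsf X$, where the constant $\zeta$ is chosen below.

*Case 1: there are at most $n'h$ exceptional times.* At ordinary times write
$$x_{s+1}=L(\theta_j)x_s+\tilde\theta_sz_s+w_{s+1},$$
and at exceptional times write
$$x_{s+1}=(A^\star+B^\star K(\theta_j))x_s+w_{s+1}.$$
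Complete episodes have length at least $h$. So a product of $i$ consecutive transition matrices has norm at most $C\rho^i$, with $C$ independent of $\zeta$. Thus $\mathsf X\le C(\zeta\mathsf X+\sqrt\beta)$, and a small $\zeta$ gives $\mathsf X\le C\sqrt\beta$.

*Case 2: there are more than $n'h$ exceptional times.* Choose $n'+1$ of them, $r_0<\dots<r_{n'}$, that are congruent modulo $h$. Let $e_i$ be the unit vector along $\tilde\theta_{r_i}z_{r_i}$. The matrix
$$\big(e_i^\top\tilde\theta_{r_i}z_{r_l}/\mathsf X\big)_{0\le i,l\le n'}$$
has rank at most $n'$, so its determinant is zero. Its entries are bounded, and its diagonal entries exceed $\zeta$. By (8), the entries below the diagonal are $O(\sqrt\beta/\mathsf X)$. Every permutation other than the identity uses such an entry. Hence $\zeta^{n'+1}\le C\sqrt\beta/\mathsf X$, and again $\mathsf X\le C\sqrt\beta$.

It follows that $\log\Xi(t)\le C\log(eT\beta)$. This gives the second bound in (a) and closes the induction.

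For (c), apply the sub-Gaussian martingale inequality with $z_s$ truncated at the level given by (b), and Bernstein's inequality to the quadratic terms. Take a union bound over the at most $T^2$ intervals. Part (d) is the maximal form of Bernstein's inequality for conditionally sub-exponential increments. Allow failure probability $\delta/8$ for each of (c) and (d). ∎

From now on we work on $\mathcal E$. By (b), $R(T)\le C\beta T$. We may therefore assume $T\ge C\beta^{p-1}$, with $C$ and the absolute constant $p$ as large as needed. Each $o(1)$ term below is then smaller than any required constant multiple of $\eta$. Moreover,
$$E(t)\le C\ell_T\le C\beta/\Lambda. \tag{9}$$

**Lemma A.4.** *There are $\tilde O(1)$ episodes. Each satisfies $t_{j+1}=\tilde O(t_j+1)$ and*
$$c|k_j|^2+J-J(\theta_j)\le C\beta/\sqrt{b_j}. \tag{10}$$
*Also $\bar R(t)=\tilde O(\sqrt t)$. For $t\ge C\beta^2$ we have $X(t)\succeq ctI$ and $|\bar k(t)|=\tilde O(t^{-1/4})$.*

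*Proof.* The determinant rule allows at most $C\eta^{-1}\log(eT\beta)$ episodes. Expanding $x_{s+1}x_{s+1}^\top$ and using Lemma A.3(c) gives
$$\sum_{s\in\mathcal I}x_sx_s^\top\succeq\tfrac12|\mathcal I|\,I\qquad\text{whenever }|\mathcal I|\ge C\beta^2. \tag{11}$$
Together with $Z_{t_{j+1}-h}\preceq2Z_{t_j}$ and Lemma A.3(b), this bounds $t_{j+1}$.

Inequality (10) is trivial if $b_j\le C\beta^2$. Otherwise, (8) at the last time of the episode and (11) give
$$|A^\star+B^\star K(\theta_j)-L(\theta_j)|^2\le C\beta/b_j,$$
which is small. The matrices $L(\theta)$, $\theta\in\mathcal S$, form a compact set of stable matrices. So $K(\theta_j)$ stabilizes the true system, with average cost at most $J(\theta_j)+C\sqrt{\beta/b_j}$. By (2), this cost is at least $J+c|k_j|^2$. This proves (10).

Since $\theta^\star$ is feasible, ARBMLE has $J(\theta_j)-J\le E_j/\alpha_j\le C\beta/\sqrt T$, and OFULQ has $J(\theta_j)\le J$. Hence $|k_j|^2\le C\beta/\sqrt{b_j}$, and
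$$\bar R(t)\le C\beta\sum_j\min(b_j,t)\,|k_j|^2=\tilde O(\sqrt t).$$
The remaining claims follow from (11) and (6). ∎

From now on $\theta^\star\in\mathcal S'$.

**Lemma A.5.** *Fix $\varepsilon\in(0,1)$. If $t_j\ge\sqrt T$ and $s_j\le(1-\varepsilon)g\alpha_j$, then*
$$J-J(\theta_j)\ge c\min(1,\beta/s_j).$$
*For OFULQ this holds without the condition on $s_j$.*

*Proof.* Choose unit vectors $a,b$ with $|N^\top a|^2=g$ and $b^\top S_jb=s_j$. For a small constant $r_0$, put
$$r^2=\min\{r_0^2,\beta/(4s_j)\},\qquad\Delta=r\,ab^\top,\qquad\Gamma=-\Delta\bar k_j .$$
Let $\theta^\pm$ have coordinates $\pm[\Gamma\ \Delta]$. By (4), $\|\theta^\pm-\theta^\star\|^2_{Z_{t_j}}=r^2s_j\le\beta/4$. Since $E_j\le\beta/4$, both models lie in $\mathcal S\cap\mathcal C_{t_j}$.

By Lemma A.2, the average of $J(\theta^\pm)$ is
$$J-gr^2+O\big(r^2(|\bar k_j|+r)\big)\le J-(1-\varepsilon/2)gr^2 .$$
This proves the claim for OFULQ.

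The average of $V_{t_j}(\theta^\pm)$ is $V_{t_j}(\theta^\star)+r^2s_j$. For ARBMLE, optimality of $\theta_j$ therefore gives
$$\alpha_j\big(J-J(\theta_j)\big)\ge\varepsilon g\alpha_jr^2/2-E_j .$$
Finally $g\alpha_jr^2\ge\beta/4$, so (9) gives $E_j\le\varepsilon g\alpha_jr^2/4$ when $\Lambda$ is large. ∎

Let $j_1$ be the first episode with $t_j\ge T^{4/5}$. By Lemma A.4,
$$t_{j_1}=\tilde O(T^{4/5}),\qquad\bar R(t_{j_1})=\tilde O(T^{2/5}). \tag{12}$$
Discard the last episode if it is shorter than $T^{1/3}$. Let $T'=t_{j_*}$ be the end of the last remaining episode. Call the episodes $j_1\le j<j_*$ *regular*. From now on, sums over $j$ range over regular episodes.

Let $[\hat\Gamma_j\ \hat\Delta_j]$ be the coordinates of $\hat\theta_{t_j}$, and put
$$\hat k_j=\mathcal K\hat\Delta_j,\qquad\hat\gamma=\hat\Gamma_{j_*}+\hat\Delta_{j_*}\bar k_{j_*}.$$

**Lemma A.6.** *Let $j$ be regular.*

*(a) We have $\beta/s_j=o(1)$, $\alpha_j=(1+o(1))\alpha$ and $\mathcal C_{t_j}\subset\mathcal S$. For $\theta\in\mathcal C_{t_j}$, put $\gamma=\Gamma+\Delta\bar k_j$. Then*
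$$|\gamma|\le C\sqrt{\beta/t_j},\qquad|\Delta|=\tilde O(t_j^{-1/4}),\qquad k(\theta)=\mathcal K\Delta+\tilde O(t_j^{-1/2}),$$
$$J(\theta)-J=2\langle N,\gamma\rangle+|\bar k_j|^2-|\mathcal K\Delta-\bar k_j|^2+\tilde O(t_j^{-3/4}). \tag{13}$$

*(b) We have $T^{1/3}\le b_j\le3\eta t_j$ and $\det Z_{t_{j+1}}\le(1+2\eta)\det Z_{t_j}$. Also*
$$D_j:=X_{j+1}-X_j=b_j(I+o(1)),\qquad X_j=t_j(I+o(1)).$$

*(c) With $p_j=b_j/t_{j+1}$ and $U_j=S_{j+1}-S_j$,*
$$\bar k_{j+1}=\bar k_j+p_jd_j(I+o(1)),\qquad U_j=(1-p_j)b_jd_j(I+o(1))d_j^\top,\qquad\operatorname{tr}(S_j^{-1}U_j)\le2\eta .$$

*Moreover,*
$$\Big|R(T)-\bar R(T')-\sum_{t=1}^{T'}q_t\Big|\le2\sqrt{T\operatorname{tr}G}\,\|\hat\gamma\|_{X_{j_*}}+o(1)\sqrt T. \tag{14}$$

*Proof.* (a) Every episode $i$ with $t_i\ge\sqrt T$ has $b_i\le C(\beta^2+s_i^2)$. If Lemma A.5 applies with $\varepsilon=1/2$, this follows from (10). Otherwise $s_i\ge c\sqrt T$, and it follows from $b_i\le T$.

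Summing over $i<j$ gives $t_j=\tilde O(\sqrt T+s_j^2)$. Hence $1/s_j=\tilde O(t_j^{-1/2})$ whenever $t_j\ge T^{2/3}$. This covers all $j\ge j_1-1$.

For $\theta\in\mathcal C_{t_j}$, the left side of (4) is at most $4\beta$. This bounds $\gamma$ and $\Delta$, and gives $\Gamma=\gamma-\Delta\bar k_j=\tilde O(t_j^{-1/2})$. In particular $\mathcal C_{t_j}\subset\mathcal S$ and $\omega(\theta_{j-1})=\omega(\theta^\star)+o(1)$. The expansions follow from Lemma A.2 and the identity $\langle N,\Gamma\rangle=\langle N,\gamma\rangle+\langle\mathcal K\Delta,\bar k_j\rangle$.

(b) By the same bounds, $z_t^\top Z_t^{-1}z_t=\tilde O(T^{-2/5})$ for $t\ge t_{j_1}$. So each step multiplies $\det Z_t$ by $1+\tilde O(T^{-2/5})$. This gives the determinant bound and $b_j\ge T^{1/3}$.

For an interval $\mathcal I$, put $\mathbf X=\sum_{t\in\mathcal I}x_tx_t^\top$. The equation $x_{t+1}=Lx_t+B^\star H^{-1/2}v_t+w_{t+1}$ and Lemma A.3 give
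$$\mathbf X=L\mathbf XL^\top+|\mathcal I|\,I+\tilde O\Big(\sqrt{|\mathcal I|}+\sum_{t\in\mathcal I}|v_t|\Big).$$
Within episode $j$ we have $|v_t|=\tilde O(T^{-1/5})$. On $[0,t_j)$ we have $\sum|v_t|=\tilde O(t_j^{3/4})$. Solving the Lyapunov equation gives the estimates of $D_j$ and $X_j$. Then $\det X_{j+1}\le(1+2\eta)\det X_j$ gives $b_j\le3\eta t_j$.

(c) Block elimination gives the exact formulas
$$\bar k_{j+1}=\bar k_j+d_jD_jX_{j+1}^{-1},\qquad U_j=d_j(D_j^{-1}+X_j^{-1})^{-1}d_j^\top .$$
Now use (b). The trace bound follows from $1+\operatorname{tr}(S_j^{-1}U_j)\le\det S_{j+1}/\det S_j$.

For (14), note that $R(T)-R(T')=\tilde O(T^{1/3})$ and $P\theta^\star z_t=N\xi_t+PB^\star H^{-1/2}v_t$. By (7) and the Cauchy–Schwarz inequality,
$$\sum_{t<T'}w_{t+1}^\top P\theta^\star z_t=\operatorname{tr}(NX_{j_*}\hat\gamma^\top)+O\Big(1+\sqrt{(\bar R(T')+1)E_{j_*}}\Big).$$
The error term is $\tilde O(T^{1/4})$. Apply (5) and (b). ∎

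The next lemma describes the gain that ARBMLE chooses.

**Lemma A.7.** *For each regular $j$ there is an $a_j$ with $0\le a_j\le\min(\alpha_j,s_j/g)$ such that*
$$\hat k_j-\bar k_j=\mathcal M_jd_j+\tilde O(t_j^{-3/8}),\qquad\text{where }\ \mathcal M_jy=y-a_jS_j^{-1}yG .$$
*The operator $\mathcal M_j$ is self-adjoint, with eigenvalues in $[0,1]$.*

*Proof.* Let $\Delta_j$ be the $\Delta$-coordinate of $\theta_j$, and consider the models with the same $\gamma$ as $\theta_j$. By Lemma A.6(a), the feasible ones form a ball $\|\Delta-\hat\Delta_j\|_{S_j}^2\le\beta'$. If $\beta'=0$, take $a_j=0$.

Otherwise, by (13), the objective on this ball equals
$$\psi(\Delta)=\|\Delta-\hat\Delta_j\|_{S_j}^2-\alpha_j|\mathcal K\Delta-\bar k_j|^2,$$
up to an additive constant and an error $\alpha_j\tilde O(t_j^{-3/4})$. Let $\Delta^\circ$ minimize $\psi$ over the ball. Then $\psi(\Delta_j)-\psi(\Delta^\circ)=\alpha_j\tilde O(t_j^{-3/4})$.

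A global minimizer of a quadratic over a ball has a multiplier $\mu_0\ge0$ for which the Lagrangian is stationary, the Lagrangian is convex, and complementary slackness holds [21]. Put $a_j=\alpha_j/(1+\mu_0)$. Convexity says that $\|Y\|_{S_j}^2\ge a_j|\mathcal KY|^2$ for all $Y$. This means $a_jg\le s_j$, which gives the claim about eigenvalues.

The adjoint of $\mathcal K$ is $\mathcal K^*y=-Ny^\top$. With $d^\circ=\mathcal K\Delta^\circ-\bar k_j$, stationarity reads
$$\Delta^\circ-\hat\Delta_j=-a_jNd^{\circ\top}S_j^{-1}.$$
Applying $\mathcal K$ gives $\hat k_j-\bar k_j=\mathcal M_jd^\circ$.

It remains to pass from $\Delta^\circ$ to $\Delta_j$. Put $Y=\Delta_j-\Delta^\circ$ and $y=\mathcal KY$. Comparing values of the Lagrangian gives
$$\|Y\|_{S_j}^2/a_j-|y|^2\le\big(\psi(\Delta_j)-\psi(\Delta^\circ)\big)/\alpha_j=\tilde O(t_j^{-3/4}).$$
On the other hand,
$$2|y|^2=2\langle Y,\mathcal K^*y\rangle\le\|Y\|_{S_j}^2/a_j+a_j\langle y,S_j^{-1}yG\rangle .$$
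Hence $|\mathcal M_jy|^2\le\langle y,\mathcal M_jy\rangle=\tilde O(t_j^{-3/4})$. The lemma follows because $d_j=d^\circ+y+\tilde O(t_j^{-1/2})$. ∎

Put
$$\mathsf D=\sum_jb_j|d_j|^2,\qquad\mathsf B=\alpha+T\ell/\alpha .$$
Since $p_j\le3/4$, Lemma A.6(c) and (6) give
$$\mathsf D\le C\operatorname{tr}S_{j_*}\le C(\bar R(T')+1). \tag{15}$$
For a fixed $\varepsilon\in(0,1)$, call a regular episode *exploring* if $s_j<(1-\varepsilon)g\alpha$. Since $s_j$ is nondecreasing, the exploring episodes come first.

**Lemma A.8.** *We have*
$$\sum_{j\text{ exploring}}b_j\beta/s_j\le C(\alpha+\mathsf D). \tag{16}$$
*If $j_1\le j\le j_*$ and $s_j\ge(1-\varepsilon)g\alpha$, then*
$$E_j\le C\Big(\ell+\log(T/t_j)+\log\big(1+\bar R(T')/\sqrt T\big)\Big). \tag{17}$$

*Proof.* In an exploring episode, Lemma A.5 applies with $\varepsilon/2$. Combining it with (13) gives
$$\beta/s_j\le C\big(\sqrt{\beta/t_j}+|d_j|^2\big). \tag{18}$$
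Episodes in which the second term is the larger contribute at most $C\mathsf D$ to (16). In the others, $t_j\le Cs_j^2/\beta\le C\alpha^2/\beta$. Since $b_j\le3t_j$, they contribute at most $C\sum b_j\sqrt{\beta/t_j}\le C\alpha$.

For (17), consider the matrix $Z_\circ^{-1/2}\tilde Z_{t_j}Z_\circ^{-1/2}$. Its trace is at most $C(1+\bar R(T')/\sqrt T)$, and its determinant is at least $c(t_j/T)^n$. These two facts bound $\log\Xi(t_j)$. Apply Lemma A.3(a). ∎

### A.1 Proof of Theorem 4.1

The bound for general $\theta^\star\in\mathcal S$ follows from (5) and Lemmas A.3 and A.4.

Let $\theta^\star\in\mathcal S'$, and take $\varepsilon=1/2$. Lemma A.7 can be rewritten as
$$k_j=\hat k_j+a_jS_j^{-1}d_jG+\tilde O(t_j^{-3/8}).$$
We bound the contribution of each of the three terms to $\sum_jb_j|k_j|^2$.

*The last term* contributes $\tilde O(T^{1/4})$.

*The middle term.* Every eigenvalue $s$ of $S_j$ satisfies
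$$a_jg/s\le\min(1,g\alpha_j/s)\le C\alpha/(s+\alpha).$$
Since $b_jd_jd_j^\top\preceq CU_j$ and $U_j\preceq2S_j$,
$$b_j|a_jS_j^{-1}d_jG|^2\le C\alpha^2\operatorname{tr}\big((S_j+\alpha I)^{-2}U_j\big)\le C\alpha^2\operatorname{tr}\big((S_j+\alpha I)^{-1}-(S_{j+1}+\alpha I)^{-1}\big).$$
The sum telescopes to at most $C\alpha$.

*The first term.* By (4), $|\hat k_j|^2\le gE_j/s_j$. Use (9) and (16) for the exploring episodes. For the others, use (17) and $\sum_jb_j\log(T/t_j)\le CT$.

Combining these bounds with (12), (15) and $D_j\preceq2b_jI$ gives
$$\bar R(T')\le C\mathsf B+\frac C\Lambda\bar R(T')+C\sqrt T\log\big(1+\bar R(T')/\sqrt T\big).$$
Since $\mathsf B\ge2\sqrt{T\ell}$, for large $\Lambda$ this implies
$$\bar R(T')+\mathsf D\le C\mathsf B\le C\ell\sqrt T. \tag{19}$$

Now let $\varepsilon$ be any fixed number, and take $\Lambda$ large accordingly. By (16), the exploring episodes have total length at most $C\alpha\mathsf B/\beta\le CT/\Lambda$. Hence
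$$\text{the exploring episodes end by time }t_{j_1}+CT/\Lambda. \tag{20}$$
For all later indices, including $j_*$, (17) and (19) give
$$E_j\le C\big(\ell+\log(T/t_j)\big). \tag{21}$$
In particular $\|\hat\gamma\|^2_{X_{j_*}}\le C\ell$. The theorem follows from (14), (19) and Lemma A.3(d). ∎

### A.2 Proof of Theorem 4.2

Fix $\varepsilon\in(0,1/10)$, and put $\tilde\alpha=(1-2\varepsilon)\alpha$. For a constant $\tau\in(0,1/10)$, let $j_2$ be the first episode with $t_j\ge\tau T$. Define
$$W_j=\max_{\Gamma\in\mathbb R^{n\times n}}\sum_{t_j\le t<t_{j+1}}\big(2w_{t+1}^\top\Gamma\xi_t-|\Gamma\xi_t|^2\big),\qquad W=E_{j_2}+\sum_{j\ge j_2}W_j .$$
Thus $W$ measures how much of the noise can be fitted by linear models. We first bound the regret pathwise in terms of $W$, and then bound $W$.

**Lemma A.9.** *There are constants $\tau,\eta_0,\Lambda$, depending on $\varepsilon$, such that for $\eta\le\eta_0$, on $\mathcal E$,*
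$$\bar R(T')\le(1+4\varepsilon)mg\alpha+\frac T{\tilde\alpha}\big(W-\|\hat\gamma\|_{X_{j_*}}^2\big)+\varepsilon\mathsf B .$$

*Proof.* In this proof, $C$ does not depend on $\tau$. By (20), we can take $\Lambda$ so large that $s_j\ge(1-\varepsilon)g\alpha$ for all $j\ge j_2$.

*Step 1: the potential.* Define an operator $\Phi_j$ and a center $m_j$ as follows.

- For $j_1\le j<j_2$, let $\Phi_j=(2/\varepsilon)I$ and $m_j=0$.
- For $j_2\le j\le j_*$, let $\Phi_j$ be the inverse of the operator $y\mapsto y-\tilde\alpha S_j^{-1}yG$, and let $m_j=\hat k_j$. The eigenvalues of $\Phi_j$ then lie in $[1,1/\varepsilon]$.

Put $\Psi_j(y)=\langle m_j-y,\Phi_j(m_j-y)\rangle$. For $j\ge j_2$,
$$\Psi_j(y)=\max_\Delta\Big\{|\mathcal K\Delta-y|^2-\|\Delta-\hat\Delta_j\|_{S_j}^2/\tilde\alpha\Big\}. \tag{22}$$
To see this, write $|\mathcal K\Delta-y|^2=\max_d\{2\langle d,\mathcal K\Delta-y\rangle-|d|^2\}$ and maximize over $\Delta$ first. What remains is $\max_d\{2\langle d,\hat k_j-y\rangle-\langle d,\Phi_j^{-1}d\rangle\}$.

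Let $\chi(s)$ equal $0$ for $s\le(1+3\varepsilon)g\alpha$ and $1$ for $s\ge(1+4\varepsilon)g\alpha$, and interpolate linearly in $\log s$. Its integral $\mathcal X(s)=\int_0^s\chi$ satisfies
$$s-(1+4\varepsilon)g\alpha\le\mathcal X(s)\le s .$$
The potential is
$$\Pi_j=\operatorname{tr}\mathcal X(S_j)+t_j\Psi_j(\bar k_j).$$

*Step 2: the change in $\bar k$.* Define $r_j$ by $m_j-\bar k_j=\mathcal M_jd_j+r_j$. Expanding the quadratic form and using Lemma A.6(c) gives
$$t_{j+1}\Psi_j(\bar k_{j+1})-t_j\Psi_j(\bar k_j)\le-b_j\langle d_j,\Phi_j(2\mathcal M_j-\mathcal M_j^2)d_j\rangle+Cb_j\big(\eta|d_j|^2+|d_j||r_j|+|r_j|^2\big).$$

The operators $\Phi_j$ and $\mathcal M_j$ are both diagonal in a basis of matrices $ee'^\top$ with $S_je=se$ and $Ge'=g'e'$. In this basis, $2\mathcal M_j-\mathcal M_j^2$ has eigenvalues $1-(a_jg'/s)^2\ge0$.

Suppose $s\ge(1+3\varepsilon)g\alpha$. Since $a_j\le(1+o(1))\alpha$ and $(1+3\varepsilon)(1-2\varepsilon)>1$,
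$$(a_jg'/s)^2\le\tilde\alpha g'/s\le1-2\varepsilon .$$
For either definition of $\Phi_j$, the corresponding eigenvalue of $\Phi_j(2\mathcal M_j-\mathcal M_j^2)$ is then at least $1$. Consequently
$$\langle d_j,\Phi_j(2\mathcal M_j-\mathcal M_j^2)d_j\rangle\ge\langle d_j,\chi(S_j)d_j\rangle .$$

*Step 3: the change in $S$.* For $s,s'>0$,
$$|\chi(s')-\chi(s)|\le C|\log(s'/s)|\le C|s'-s|/\sqrt{ss'} .$$
Let $S'=S_j+aU_j$ with $a\in[0,1]$. Comparing entries, with an eigenbasis of $S'$ on the left and one of $S_j$ on the right, gives
$$|\chi(S')-\chi(S_j)|\le C|S'^{-1/2}U_jS_j^{-1/2}|\le C\operatorname{tr}(S_j^{-1}U_j)\le C\eta .$$
Therefore
$$\operatorname{tr}\mathcal X(S_{j+1})-\operatorname{tr}\mathcal X(S_j)=\int_0^1\operatorname{tr}\big(\chi(S_j+aU_j)U_j\big)\,da\le b_j\langle d_j,\chi(S_j)d_j\rangle+C\eta b_j|d_j|^2 .$$
The main term cancels against Step 2.

*Step 4: the change in $\Psi$.* The function $\Psi_j$ does not change before $j_2$. At $j_2$,
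$$\Psi_{j_2}(y)\le|\hat k_{j_2}-y|^2/\varepsilon\le\Psi_{j_2-1}(y)+2|\hat k_{j_2}|^2/\varepsilon .$$

Now let $j\ge j_2$, and put $\Omega_j=E_j+W_j-E_{j+1}$. During episode $j$ we have $\vartheta\phi_t=(\Gamma+\Delta k_j)\xi_t$. So for every $\theta$, the quantity
$$V_t(\theta^\star)-V_t(\theta)=E(t)-\|\theta-\hat\theta_t\|_{Z_t}^2$$
increases by at most $W_j$ over the episode. Equivalently,
$$\|\theta-\hat\theta_{t_{j+1}}\|_{Z_{t_{j+1}}}^2\ge\|\theta-\hat\theta_{t_j}\|_{Z_{t_j}}^2-\Omega_j .$$
Taking $\theta=\hat\theta_{t_{j+1}}$ shows that $\Omega_j\ge0$. Minimizing over $\Gamma$ and using (22) shows that $\Psi_{j+1}\le\Psi_j+\Omega_j/\tilde\alpha$.

*Step 5: summation.* Put $\mathsf E=\sum_jb_j|r_j|^2+t_{j_2}|\hat k_{j_2}|^2$. Steps 2–4 give
$$\Pi_{j_*}\le\Pi_{j_1}+\frac T{\tilde\alpha}(W-E_{j_*})+C\big(\eta\mathsf D+\sqrt{\mathsf D\mathsf E}+\mathsf E\big). \tag{23}$$
By (6) and (12), $\Pi_{j_1}=\tilde O(T^{2/5})$.

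Taking $\Delta=0$ in (22) gives $|\bar k_{j_*}|^2\le\Psi_{j_*}(\bar k_{j_*})+\|\hat\Delta_{j_*}\|_{S_{j_*}}^2/\tilde\alpha$. With (4), (6) and (19), this yields
$$\bar R(T')\le(1+4\varepsilon)mg\alpha+\Pi_{j_*}+\frac T{\tilde\alpha}\big(E_{j_*}-\|\hat\gamma\|_{X_{j_*}}^2\big)+o(1)\mathsf B. \tag{24}$$

By Lemma A.7, $r_j=-\hat k_j\mathbf 1\{j<j_2\}+\tilde O(t_j^{-3/8})$. Use $|\hat k_j|^2\le gE_j/s_j$ and $t_{j_2}\le4\tau T$, together with (9), (16), (19) and (21). This gives
$$\mathsf E\le C\big(\Lambda^{-1}+\tau\log(e/\tau)+o(1)\big)\mathsf B .$$
Add (23) and (24). Choose $\tau$ and $\eta_0$ small, and then $\Lambda$ large, so that the error terms total at most $\varepsilon\mathsf B$. ∎

**Lemma A.10.** *Let Assumption 3 hold, and put $\mu=\tilde\alpha/(2T)$. If $\eta_0$ is small enough, then on $\mathcal E$, outside an event of probability at most $\delta/2$,*
$$\tfrac12W+\mu\sum_{t=1}^{T'}q_t\le\tfrac12\mu^2\varsigma^2T+(1+\varepsilon)\ell .$$

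*Proof.* Here constants may depend on $\tau$. By Assumption 2, we may suppose $\varsigma\le C$.

The proof of (17), with (19), gives $\log\Xi(t_j)\le C\log(e\ell)$ for $j_2\le j\le j_*$. So the number of regular episodes from $j_2$ on is at most a deterministic integer
$$M\le C\eta^{-1}\log(e\ell)\le C\sqrt\ell\log(e\ell).$$

*Predicting the episode lengths.* Define the $\mathcal F_{t_j}$-measurable quantities
$$\Upsilon_j=\binom I{k_j}^{\!\top}\tilde Z_{t_j}^{-1}\binom I{k_j},\qquad\hat b_j=\min\{T-t_j,\ \eta/\operatorname{tr}\Upsilon_j\}.$$
Episode $j$ multiplies $\det Z_t$ by $\det(I+\Upsilon_jD_j)$. This factor lies between $1+\operatorname{tr}(\Upsilon_jD_j)$ and $\exp\operatorname{tr}(\Upsilon_jD_j)$. It is at most $1+2\eta$, and it exceeds $1+\eta$ unless the episode is cut at $T$. Hence $\hat b_j/3\le b_j\le3\hat b_j$ for regular $j$.

*A countable family of supermartingales.* Let $\mathbf i=(i_0,\dots,i_M)$ consist of integer matrices, with $i_0$ of size $n\times(n+m)$ and the others of size $n\times n$. Define an $\mathcal F_t$-measurable vector $f_t$ by
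$$f_t=\begin{cases}\ell^{-1/2}\,i_0Z_\circ^{-1/2}\phi_t,&t<t_{j_2},\\ \hat b_j^{-1/2}\,i_l\xi_t,&t\text{ in episode }j=j_2+l-1,\ 1\le l\le M,\\ 0,&\text{otherwise.}\end{cases}$$
Replace $f_t$ by zero whenever its norm exceeds $T^{-1/8}$.

Given $\mathcal F_t$, the variable $f_t^\top w_{t+1}+\mu q_{t+1}$ is centered. Its variance is at most $|f_t|^2+\mu^2\varsigma^2$, and its sub-exponential norm is $O(|f_t|+\mu)$, which is small. Expanding the exponential shows that
$$\exp\sum_{s<t}\Big(f_s^\top w_{s+1}+\mu q_{s+1}-\tfrac12|f_s|^2-\tfrac12\mu^2\varsigma^2-C(|f_s|+\mu)^3\Big)$$
is a supermartingale.

Let $\pi(\mathbf i)$ be the product of $\frac13(1+|i|)^{-2}$ over all scalar entries $i$ of $\mathbf i$. These weights sum to at most one. By Ville's inequality, with probability at least $1-\delta/2$, each supermartingale stays below $2/(\delta\pi(\mathbf i))$ up to time $T$.

*Rounding the maximizers.* Choose $\mathbf i$ by rounding the suitably scaled maximizers in the definitions of $W_j$ and of $E_{j_2}=\max_\theta\{V_{t_{j_2}}(\theta^\star)-V_{t_{j_2}}(\theta)\}$. We have $D_j\preceq C\hat b_jI$ and, by (19), $\tilde Z_{t_{j_2}}\preceq C\ell Z_\circ$. So each rounding lowers the corresponding concave quadratic by at most $C$. The regularizer contributes $O(1)$.

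By Lemmas A.3(c) and A.6, we have $W=\tilde O(1)$, $\sum_{t<T'}|f_t|^2=\tilde O(1)$, and $|f_t|=\tilde O(T^{-1/6})$ for $t<T'$. Thus the truncation is inactive before $T'$, and the cubic terms sum to $o(1)$. Each entry $i$ of $\mathbf i$ satisfies $\log(1+|i|)\le C\log(e\ell+W)$. At time $T'$ we obtain
$$\tfrac12W+\mu\sum_{t=1}^{T'}q_t\le\tfrac12\mu^2\varsigma^2T+\ell+CM\log(e\ell+W).$$

By (3) and Lemma A.3(d), both terms that involve $\mu$ are $O(\ell)$. Hence $W\le C\ell$, and the last term is at most $C\sqrt\ell\log^2(e\ell)$. Since $\ell\ge\eta_0^{-2}$, this is at most $\varepsilon\ell$ when $\eta_0$ is small. ∎

We can now finish the proof. Insert Lemma A.9 into (14), and use
$$2\sqrt{T\operatorname{tr}G}\,\|\hat\gamma\|_{X_{j_*}}\le\tilde\alpha\operatorname{tr}G+\frac T{\tilde\alpha}\|\hat\gamma\|_{X_{j_*}}^2 .$$
The terms in $\hat\gamma$ cancel, leaving
$$R(T)\le(1+4\varepsilon)mg\alpha+\alpha\operatorname{tr}G+\frac1\mu\Big(\tfrac12W+\mu\sum_{t=1}^{T'}q_t\Big)+2\varepsilon\mathsf B .$$
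By Lemma A.10, with probability at least $1-\delta$,
$$R(T)\le(1+4\varepsilon)\kappa\alpha+\frac{1+\varepsilon}{1-2\varepsilon}\cdot\frac{2T\ell}\alpha+2\varepsilon\mathsf B .$$
Since $\kappa\ge g$ is bounded below on $\mathcal S'$, rescaling $\varepsilon$ proves the theorem. ∎

## B Lower Bounds

### B.1 Proof of Theorem 5.1

In this subsection $o(\cdot)$ has its usual meaning as $T\to\infty$. Put
$$\nu=\operatorname{tr}G+\tfrac12\operatorname{tr}P^2,\qquad\alpha=(1-\varepsilon/2)\sqrt{2T\ell/\kappa},\qquad\mu=\frac\alpha{2T},\qquad r_T=(1-\varepsilon)\sqrt{8\kappa T\ell}.$$
Then $\kappa=mg+\nu$, $\sqrt T=o(\alpha)$ and $\mu\to0$. Also
$$r_T\le(1-\varepsilon/2)\,2\kappa\alpha,\qquad\frac{\kappa\alpha^2}{2T}\le(1-\varepsilon/2)\ell. \tag{25}$$
Suppose that along a sequence $T\to\infty$ there are policies with $\mathbb P_\theta(R_\theta(T)>r_T)\le\delta$ throughout the stated ball. The constant in its radius is fixed in Step 3.

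*Step 1: tilting the noise.* Let $x^\circ_0=0$ and $x^\circ_{t+1}=Lx_t^\circ+w_{t+1}$. Let $\mathbb Q$ be the law of the trajectory when the parameter is $\theta^\star$ and
$$w_{t+1}=2\mu PLx_t^\circ+\tilde w_{t+1},\qquad\tilde w_t\ \text{ i.i.d. }\mathcal N(0,I+2\mu P).$$
For random quantities, $O$ and $o$ are meant in $\mathbb Q$-probability. Inequalities with a constant $C$ hold with $\mathbb Q$-probability tending to one.

Under $\mathbb Q$, the process $x^\circ$ is a stable Gaussian autoregression that does not depend on the policy. Hence $T^{-1}\sum_{t<T}x_t^\circ x_t^{\circ\top}\to\Sigma$. The increments of $\log(d\mathbb Q/d\mathbb P_{\theta^\star})$ have conditional mean
$$2\mu^2|PLx_t^\circ|^2+\mu^2\operatorname{tr}P^2+O(\mu^3)$$
and conditional variance $O(\mu^2(1+|x_t^\circ|^2))$. So at any deterministic horizon $T(1-o(1))$,
$$\log\frac{d\mathbb Q}{d\mathbb P_{\theta^\star}}=\frac{\nu\alpha^2}{2T}+o(\ell). \tag{26}$$
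By (25),
$$\mathbb Q\big(R_{\theta^\star}(T)>r_T\big)\le e^{(1-\varepsilon/4)\ell}\delta+o(1)\to0 .$$

*Step 2: the trajectory under $\mathbb Q$.* By Step 1, the total cost is at most $CT$. By detectability, $A^\star-YQ^{1/2}$ is stable for some $Y$. Writing
$$x_{t+1}=(A^\star-YQ^{1/2})x_t+YQ^{1/2}x_t+B^\star u_t+w_{t+1},$$
we get $\sum_{t\le T}|x_t|^2+\sum_{t<T}|u_t|^2\le CT$. Take expectations on this event and average over $t\in[T-\sqrt T,T]$. This yields a deterministic time $T'$ in that range with $|x_{T'}|^2=O(\sqrt T)=o(\alpha)$.

Costs are nonnegative, so for every $\theta$,
$$R_\theta(T)\ge R_\theta(T')-J(\theta)\sqrt T. \tag{27}$$
From now on, sums run over $t<T'$.

Apply (5) at time $T'$. By the martingale variance bound,
$$\sum\tilde w_{t+1}^\top P\theta^\star z_t=O(\sqrt T),\qquad\sum q_{t+1}=\alpha\operatorname{tr}P^2+o(\alpha).$$
The remaining term is $4\mu\sum(PLx_t^\circ)^\top P\theta^\star z_t$, whose absolute value is at most $C\alpha$. With (27), this shows $\bar R(T')\le C\alpha$.

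The difference $x_t-x_t^\circ$ is the response of the stable matrix $L$ to the input $B^\star H^{-1/2}v_t$. Also $\theta^\star z_t-Lx_t^\circ=x_{t+1}-x_{t+1}^\circ$. Hence
$$\sum\big(|x_t-x_t^\circ|^2+|\theta^\star z_t-Lx_t^\circ|^2\big)\le C\alpha. \tag{28}$$
It follows that $\sum\xi_t\xi_t^\top=T(I+o(1))$, and that the remaining term equals $2\alpha\operatorname{tr}G+o(\alpha)$.

Define $X,\bar k,S$ at time $T'$ as in Appendix A, but with $\lambda=0$, and let $s=\lambda_{\min}(S)$. By (6), $|\bar k|^2\le C\alpha/T$, and
$$R_{\theta^\star}(T')=\bar R(T')+2\nu\alpha+o(\alpha)\ge ms+2\nu\alpha-o(\alpha). \tag{29}$$

*Step 3: choosing an alternative.* Take unit vectors $a,b$ with $|N^\top a|^2=g$ and $b^\top Sb=s$. Put
$$r^2=\frac{mg\alpha^2}{T\max(s,g\alpha/2)},\qquad\Delta^0=r\,ab^\top,\qquad\vartheta^0=[-\Delta^0\bar k\ \ \Delta^0].$$
Then
$$ms+Tgr^2\ge2mg\alpha,\qquad\sum|\vartheta^0\phi_t|^2=r^2s\le\frac{mg\alpha^2}T,\qquad\sum\vartheta^0\phi_t\xi_t^\top=0. \tag{30}$$

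In the norm $(T|\Gamma|^2+\alpha|\Delta|^2)^{1/2}$, the point $\vartheta^0$ lies in a deterministic ball of radius $C\sqrt\ell$. Fix a symmetric $1$-net $\mathcal A$ of this ball, with $\ell^{O(1)}$ points. The corresponding models lie within $C(\ell/T)^{1/4}$ of $\theta^\star$. This fixes the radius in the theorem. The choice is not circular, because so far the policy's guarantee has been used only at $\theta^\star$.

Let $\vartheta\in\mathcal A$ be nearest to $\vartheta^0$, and let $\theta^\pm$ have coordinates $\pm\vartheta$. Then $\sum|(\vartheta-\vartheta^0)\phi_t|^2\le C$. By Lemma A.2,
$$J-\tfrac12\big(J(\theta^+)+J(\theta^-)\big)=gr^2+o(\alpha/T).$$
On any given trajectory, $R_\theta(T')=R_{\theta^\star}(T')+T'(J-J(\theta))$. By (29) and (30), one of the two models $\theta\in\{\theta^+,\theta^-\}$ therefore has
$$R_\theta(T')\ge2\kappa\alpha-o(\alpha).$$
By (25), with $\mathbb Q$-probability tending to one, the trajectory lies in the event
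$$\mathcal B_\theta=\{R_\theta(T')>r_T+J(\theta)\sqrt T\}\in\mathcal F_{T'}$$
for this model. By (27), $\mathbb P_\theta(\mathcal B_\theta)\le\delta$ for each fixed model $\theta$ in the net.

*Step 4: change of measure.* On $\mathcal F_{T'}$,
$$\log\frac{d\mathbb P_{\theta^\pm}}{d\mathbb P_{\theta^\star}}=\pm\sum(\vartheta\phi_t)^\top\big(\tilde w_{t+1}+2\mu PLx_t^\circ\big)-\tfrac12\sum|\vartheta\phi_t|^2 .$$
We bound the three parts in turn.

- We have $\sum\tilde w_{t+1}\xi_t^\top=O(\sqrt T)$ and $\sum\tilde w_{t+1}v_t^\top=O(\sqrt\alpha)$. So the part with $\tilde w$ is $O(\sqrt\ell)$, uniformly over the net.
- By (28) and the orthogonality in (30), the part with $x^\circ$ is $O\big(\mu(\sqrt{\ell\alpha}+\sqrt T)\big)=o(\ell)$.
- By (30), $\tfrac12\sum|\vartheta\phi_t|^2\le mg\alpha^2/(2T)+O(\sqrt\ell)$.

With (26) and (25), we conclude that $d\mathbb P_{\theta^\pm}/d\mathbb Q\ge e^{-(1-\varepsilon/4)\ell}$ with $\mathbb Q$-probability tending to one. Summing over the models in the net gives
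$$\ell^{O(1)}\delta\ \ge\ \sum_\theta\mathbb P_\theta(\mathcal B_\theta)=\mathbb E_{\mathbb Q}\sum_\theta\mathbf 1_{\mathcal B_\theta}\frac{d\mathbb P_\theta}{d\mathbb Q}\ \ge\ (1-o(1))\,e^{-(1-\varepsilon/4)\ell}.$$
Since $\delta=e^{1-\ell}$ and $\ell\to\infty$, this is a contradiction. ∎

### B.2 Proof of Theorem 5.3

We return to the notation of Appendix A and work on $\mathcal E$. For OFULQ, Lemma A.5 places no condition on $s_j$. Hence (18) holds in every regular episode.

Let $\mathsf s=\operatorname{tr}S_{j_*}$. Multiply (18) by $b_j$ and sum, using $s_j\le\mathsf s$, $\sum_jb_j\ge T/2$ and (15). This gives
$$\frac{\beta T}{2\mathsf s}\le C\big(\sqrt{\beta T}+\mathsf s\big).$$
Thus $\mathsf s\ge c\sqrt{\beta T}$, and $\bar R(T')\ge c\sqrt{\beta T}$ by (6).

By (14), (9) and Lemma A.3(d),
$$|R(T)-\bar R(T')|\le C\sqrt{T\ell_T}\le C\sqrt{\beta T/\Lambda}.$$
Taking $\Lambda$ large completes the proof. ∎
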